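# An $O(\log(1/\varepsilon))$ Infeasible Algorithm for Mixed LCPs with M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic infeasible algorithm for mixed linear complementarity problems over the nonnegative orthant or a box whose matrix is a nonsingular M-matrix, symmetric or not. It reduces the error, in a diagonally scaled maximum norm, by a factor $\varepsilon$ with $O(\log(1/\varepsilon))$ Newton systems. The constant is large but absolute: it depends neither on the dimension $n$, nor on the rank of the cone, nor on the matrix. The best earlier bound known to us is $\widetilde O(n^{1/3}\log(1/\varepsilon))$, for symmetric M-matrices. Our bound extends to H-matrices with positive diagonal. It is the best possible dimension-free bound for deterministic algorithms that access the matrix only through such systems. It also gives a randomized nearly linear time algorithm, with polylogarithmic dependence on conditioning and accuracy. For non-polyhedral symmetric cones we obtain a polylogarithmic number of global linear systems when each cone block is attached to one free variable and the free variables are coupled by a diagonally dominant M-matrix.

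2020 *Mathematics Subject Classification.* 90C33, 65K15, 90C60.

*Key words and phrases.* Mixed linear complementarity problem, M-matrix, Infeasible method, Optimal stopping, Iteration complexity.

## 1. Introduction

Let $\mathcal K$ be the symmetric cone of a Euclidean Jordan algebra of rank $r$. The mixed symmetric cone linear complementarity problem (MSLCP) asks for $x,s\in\mathcal K$ and a free vector $y$ with

$$\begin{pmatrix}s\\0\end{pmatrix}=M\begin{pmatrix}x\\y\end{pmatrix}+q,\qquad x\circ s=0. \tag{1.1}$$

For symmetric positive semidefinite $M$, Nakhaei Amroudi et al. [14] proposed a full Nesterov-Todd (NT) step infeasible interior-point method and stated the iteration bound $O(r\log(1/\varepsilon))$. Feasible methods need $O(\sqrt r\log(1/\varepsilon))$ iterations [9]. Each iteration solves a linear system, and the number of free variables enters neither bound. This raises the question of when the conic variables are as cheap as the free ones, so that the number of linear systems does not depend on $r$ either.

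We show that this happens for the best known structured class of LCPs. Our main setting is the polyhedral one. Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a nonempty box $[l,u]\subseteq\mathbb R^n$, with infinite bounds allowed, we seek $x\in[l,u]$ such that

$$s=Mx+q,\qquad s_i>0\Rightarrow x_i=l_i,\qquad s_i<0\Rightarrow x_i=u_i. \tag{1.2}$$

This contains (1.1) for $\mathcal K=\mathbb R^r_+$. We assume that $M$ is a nonsingular M-matrix or, more generally, an H-matrix with positive diagonal. Examples are finite difference obstacle problems, optimal stopping of Markov chains, Dynkin games, and box-constrained convex quadratic programs with a strictly diagonally dominant Hessian.

By a *Newton system* for $M$ we mean a linear system whose matrix is a principal submatrix of $M+\operatorname{diag}(w)$ with $w\ge0$. The NT system over the orthant is of this kind, and so are the systems of active set methods.

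For M-matrices and one-sided bounds, Chandrasekaran's method [6] and Howard's method [5] need $O(n)$ Newton systems. Vladu [17] broke the square root barrier for symmetric M-matrices with an interior-point method that takes $\widetilde O(n^{1/3}\log(1/\varepsilon))$ iterations. Ma et al. [13] recently improved the dependence on the handicap for sufficient matrices, but not the dependence on the dimension. The rates of splitting methods for H-matrices [2] deteriorate with the conditioning, and multigrid methods [10] use a hierarchy of meshes. For undirected graph Laplacians, Chen et al. [7] obtained nearly linear sequential time by a recursion specific to graphs.

We prove that an absolute constant number of Newton systems halves the error bound (Theorem 4.7 and Corollary 4.8). Symmetry is not needed. Combined with known linear solvers, this gives nearly linear expected time, and polylogarithmic parallel depth in the symmetric case, with polylogarithmic dependence on conditioning and accuracy (Theorem 5.1). We also treat MSLCPs over arbitrary symmetric cones in which each block is attached to one free variable and the free variables are coupled by a diagonally dominant M-matrix (Corollary 5.3). We make no claim about general monotone MSLCPs.

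The algorithm approaches the box from outside through a sequence of penalized problems. Penalization and the associated fixed point iteration are classical in optimal stopping [3]. The new ingredient is the choice of the penalty weights, which are rebuilt at each iteration from the current forces and from twenty discrete equilibrium charges. The idea that capacity is the right density for a penalty is familiar from homogenization [8].

Section 2 collects the facts on M-matrices that we use. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 contains the extensions and a matching lower bound, and Section 6 concludes.

## 2. Preliminaries

We write $e$ for the all-one vector, $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $t_+=\max\{t,0\}$. Products, absolute values and inequalities of vectors are componentwise.

A *nonsingular M-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. Equivalently, it has nonpositive off-diagonal entries and maps some positive vector to a positive vector [4, Chapter 6]. This class is closed under adding a nonnegative diagonal matrix and under taking principal submatrices. We call a nonsingular M-matrix $M$ *dominant* if $Me\ge0$.

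Up to and including Theorem 4.7, $M$ is a dominant M-matrix. For $w\ge0$ we put $M_w=M+\operatorname{diag}(w)$, which is again dominant.

The first lemma contains the discrete forms of Kato's inequality and of the maximum principle.

**Lemma 2.1.** *Let $N$ be a nonsingular M-matrix.*

(i) *If $y\le z$ and $y_j=z_j$, then $(Nz)_j\le(Ny)_j$.*

(ii) *One has $(N|z|)_j\le(Nz)_j$ if $z_j\ge0$, and $(N|z|)_j\le-(Nz)_j$ if $z_j\le0$. In particular, $N|z|\le|Nz|$.*

(iii) *If $(Ny)_j\le0$ whenever $y_j>0$, then $y\le0$.*

*Proof.* Part (i) holds because the off-diagonal entries are nonpositive. Applying it to $\pm z\le|z|$ gives (ii). For (iii), apply (i) to $y\le y_+$ at the indices with $y_j>0$, and to $0\le y_+$ at the others. This gives $Ny_+\le0$, hence $y_+\le0$. $\square$

**Lemma 2.2.** *Problem (1.2) has a unique solution $x^*$. The equation $Mx+\varphi(x)=0$ also has a unique solution if $\varphi(x)=(\varphi_i(x_i))_i$ with continuous nondecreasing $\varphi_i:\mathbb R\to\mathbb R$.*

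*Proof.* Solving the $i$th relation for $x_i$ puts either problem in the form

$$x_i=J_i\Big(\sum_{j\ne i}|M_{ij}|x_j/M_{ii}\Big).$$

In the first case $J_i(t)$ is the projection of $t-q_i/M_{ii}$ onto $[l_i,u_i]$. In the second, $J_i=(\mathrm{id}+\varphi_i/M_{ii})^{-1}$. Both maps are 1-Lipschitz. The positive vector $d=M^{-1}e$ satisfies $\sum_{j\neq i}|M_{ij}|d_j<M_{ii}d_i$. So the right-hand side is a contraction in the norm $\max_i|x_i|/d_i$. $\square$

For $w\ge0$ we define the norm

$$[a]_w=\big\|M_w^{-1}|a|\big\|.$$

It is monotone: $|a|\le|b|$ implies $[a]_w\le[b]_w$.

**Lemma 2.3.** *Let $w,w'\ge0$.*

(i) $[w+Me]_w=1$.

(ii) *Let $0\le g\le\gamma e$ and $b\ge0$. If $|a|\le Mg+b$ or $|a|\le-Mg+b$, then $[a]_w\le\gamma+[b]_w$.*

(iii) $[a]_{w'}\le[a]_w\,(1+[w]_{w'})$.

*Proof.* Part (i) follows from $M_we=w+Me$. The first case of (ii) follows from $M_w^{-1}Mg=g-M_w^{-1}(wg)\le g$. The second reduces to the first, since $-Mg\le M(\gamma e-g)$.

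For (iii), let $g=M_w^{-1}|a|$. Then $0\le g\le[a]_we$ and $|a|=Mg+wg\le Mg+[a]_ww$. Now apply (ii) with the weight $w'$. $\square$

Let $\kappa\ge0$ and let $A,B$ be disjoint, possibly empty, index sets. The *potential* of $(A,B,\kappa)$ is the vector $\chi$ defined by

$$\chi_j=1\ \ (j\in A),\qquad \chi_j=-1\ \ (j\in B),\qquad (M_\kappa\chi)_j=0\ \ (j\notin A\cup B). \tag{2.1}$$

Its *charge* is $c=M_\kappa\chi$. Both are found from one Newton system.

**Lemma 2.4.** *One has $|\chi|\le e$. Moreover, $c\ge0$ on $A$, $c\le0$ on $B$, and $c=0$ elsewhere.*

*Proof.* Lemma 2.1(iii), applied to $M_\kappa$ and $\pm\chi-e$, gives $|\chi|\le e$. For $j\in A$, Lemma 2.1(i) gives $c_j\ge(M_\kappa e)_j\ge0$. For $j\in B$ use $-\chi$. $\square$

## 3. Infeasible Algorithm for Mixed LCPs

For $\nu>0$, let $\Pi_\nu$ be the componentwise projection onto the enlarged box $[l-2\nu e,u+2\nu e]$. The scaled violation of this box is

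$$v_\nu(x)=\frac{|\Pi_\nu(x)-x|}{\nu}.$$

Given weights $w\ge0$, the perturbed problem $P(\nu,w)$ is

$$Mx+q=w\,(\Pi_\nu(x)-x). \tag{3.1}$$

By Lemma 2.2 it has a unique solution $x$. We associate with it the scaled force

$$\sigma=\frac{Mx+q}{\nu},\qquad \rho=|\sigma|=w\,v_\nu(x).$$

Throughout, we fix

$$\Gamma=10^5,\qquad \eta=10^{-7},\qquad T=2\cdot10^7.$$

We call the pair $(\nu,w)$ *balanced* if

$$v_\nu(x)\le e\qquad\text{and}\qquad[w]_\rho\le\Gamma. \tag{3.2}$$

The first condition asks that the weights be large enough to keep $x$ near the box. The second asks that they be not much larger than the forces require, and it will make (3.1) easy to solve.

**Lemma 3.1.** *If $(\nu,w)$ is balanced, then $\|x-x^*\|\le3\nu$.*

*Proof.* Let $y=x-x^*-3\nu e$ and suppose $y_j>0$. Then $x_j>l_j$, so $(Mx+q)_j\le0$. Also $x_j^*<x_j-3\nu\le u_j$, so $(Mx^*+q)_j\ge0$. Hence $(My)_j\le0$, and Lemma 2.1(iii) gives $y\le0$. The other inequality is symmetric. $\square$

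The algorithm keeps a balanced pair and an approximation $\hat x$ of the solution of $P(\nu,w)$. A main iteration has three parts: a weight step, a $\nu$-update and $T$ correction steps.

---

**Input:** an accuracy $\varepsilon>0$ and a number $R\ge\varepsilon$ that bounds the distance from $-M^{-1}q$ to $[l,u]$.

**begin**

 $\nu:=R$; $\;w:=0$; $\;\hat x:=-M^{-1}q$;

 **while** $4\nu>\varepsilon$ **do**

  *weight step:*

   $\kappa:=w\,(v_\nu(\hat x)+\eta e)$;

   **for** $k=-10,\dots,9$ **do**

    $A_k:=\{i:\ l_i-\nu-\hat x_i\ge(k+1)\nu/5\}$;

    $B_k:=\{i:\ u_i+\nu-\hat x_i\le k\nu/5\}$;

    $c^k:=$ the charge of $(A_k,B_k,\kappa)$;

   $w:=\kappa+25\sum_{k=-10}^{9}|c^k|$;

  *$\nu$-update:* $\nu:=\nu/2$;

  *correction steps:* **repeat** $T$ **times** $\;\hat x:=M_w^{-1}\big(w\,\Pi_\nu(\hat x)-q\big)$;

 **return** the projection of $\hat x$ onto $[l,u]$;

**end**

---

Figure 1. Infeasible algorithm with equilibrium weights

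The sets $A_k$ and $B_k$ are disjoint because $l\le u$. A free variable belongs to none of them, so its weight stays zero, as in the NT system.

## 4. Analysis of the Method

We show that the following invariant holds at the start of every main iteration:

$$(\nu,w)\text{ is balanced, and }\|\hat x-x\|\le\eta\nu\text{ for the solution }x\text{ of }P(\nu,w). \tag{4.1}$$

It holds initially, since then $w=0$ and $v_\nu(x)=0$. We now assume (4.1) and study one main iteration.

Since $|v_\nu(\hat x)-v_\nu(x)|\le\eta e$, we have

$$\rho\le\kappa\le\rho+2\eta w. \tag{4.2}$$

To allow for inexact linear algebra later, we let the new weight be any vector $w'$ with

$$\bar w\le w'\le\bar w+Me,\qquad \bar w=\kappa+25\sum_{k=-10}^9|c^k|. \tag{4.3}$$

Let $\nu'=\nu/2$, let $x'$ solve $P(\nu',w')$, and let $\rho'=|Mx'+q|/\nu'$. We introduce the scaled vectors

$$z=\frac{x'-x}{\nu},\qquad\alpha=\frac{l-\nu e-x}{\nu},\qquad\beta=\frac{u+\nu e-x}{\nu}.$$

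Subtracting the two perturbed equations gives

$$Mz=\tau-\sigma,\qquad \tau=w'\big((\alpha-z)_+-(z-\beta)_+\big),\qquad\rho'=2|\tau|. \tag{4.4}$$

By (3.1) and the first condition in (3.2),

$$\alpha\le2e,\qquad\beta\ge-2e,\qquad\sigma_j>0\Rightarrow\alpha_j>1,\qquad\sigma_j<0\Rightarrow\beta_j<-1. \tag{4.5}$$

Define $\hat\alpha,\hat\beta$ like $\alpha,\beta$, with $\hat x$ in place of $x$. Their finite entries differ from those of $\alpha,\beta$ by at most $\eta$, and

$$A_k=\{i:\hat\alpha_i\ge(k+1)/5\},\qquad B_k=\{i:\hat\beta_i\le k/5\}.$$

The reflection $(x,q,l,u)\mapsto(-x,-q,-u,-l)$ exchanges $A_k$ with $B_{-1-k}$ and leaves the weights unchanged. So it suffices to prove one side of each two-sided estimate.

### 4.1. Upper Bound for $v_{\nu'}(x')$

**Lemma 4.1.** *One has $|z|\le2e$.*

*Proof.* Let $y=-2e-z$ and suppose $y_j>0$. Then $z_j<-2\le\beta_j$, so $\tau_j\ge0$. If $\sigma_j>0$, then $\alpha_j>1$, and therefore $\tau_j\ge3w'_j\ge\kappa_j\ge\sigma_j$. Thus $\tau_j\ge\sigma_j$ in all cases, and

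$$(My)_j=-2(Me)_j-(\tau_j-\sigma_j)\le0.$$

Lemma 2.1(iii) gives $z\ge-2e$. The upper bound follows by reflection. $\square$

**Lemma 4.2.** *For $-10\le k\le9$ and $i\in A_k$, one has $z_i\ge k/5-\eta$.*

*Proof.* Let $\chi$ and $c$ be the potential and the charge of $(A_k,B_k,\kappa)$. Put

$$y=(k/5-\eta)e-5(e-\chi)-z.$$

Suppose $y_j>0$. Since $\chi\le e$ and $z\ge-2e$, we get

$$z_j<k/5-\eta\qquad\text{and}\qquad5(1-\chi_j)<4.$$

The second inequality says $5\chi_j>1$, so $j\notin B_k$. Hence $\beta_j>k/5-\eta>z_j$, and $\tau_j=w'_j(\alpha_j-z_j)_+$.

If $j\in A_k$, then $\alpha_j\ge(k+1)/5-\eta$, so $\alpha_j-z_j>1/5$ and $\tau_j\ge w'_j/5\ge5c_j$. If $j\notin A_k$, then $c_j=0$, and again $\tau_j\ge5c_j$. Using $M\chi=c-\kappa\chi$, we obtain

$$(My)_j=(k/5-\eta-5)(Me)_j+(5c_j-\tau_j)+(\sigma_j-5\kappa_j\chi_j).$$

All three terms are nonpositive, the last because $\sigma_j\le\kappa_j$. Lemma 2.1(iii) gives $y\le0$. On $A_k$ we have $\chi=1$, and the claim follows. $\square$

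**Lemma 4.3.** *One has $\alpha-z\le e/2$ and $z-\beta\le e/2$. Equivalently, $v_{\nu'}(x')\le e$.*

*Proof.* Suppose $\alpha_i-z_i>1/2$. By Lemma 4.1 and (4.5), $-3/2<\alpha_i\le2$. Therefore $k=\lfloor5\hat\alpha_i\rfloor-1$ lies between $-9$ and $9$. For this $k$ we have $i\in A_k$ and $\alpha_i<(k+2)/5+\eta$. Lemma 4.2 now gives $\alpha_i-z_i<2/5+2\eta<1/2$, a contradiction. The second inequality follows by reflection. $\square$

### 4.2. Upper Bound for $[w']_{\rho'}$

We first show that the new forces control the old ones.

**Lemma 4.4.** *One has $[\rho]_{\rho'}\le5/2$ and $[\kappa]_{\rho'}\le3$.*

*Proof.* If $\sigma_j>0$, then $z_j>0$ by (4.5) and Lemma 4.3. In the same way, $\sigma_j<0$ implies $z_j<0$. In both cases Lemma 2.1(ii) and (4.4) give

$$(M|z|)_j\le|\tau_j|-|\sigma_j|.$$

If $\sigma_j=0$, the same inequality follows from $M|z|\le|Mz|$. Hence

$$\rho\le-M|z|+\rho'/2.$$

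Since $|z|\le2e$, parts (i) and (ii) of Lemma 2.3 give $[\rho]_{\rho'}\le5/2$. Part (iii) then gives $[w]_{\rho'}\le\frac72\Gamma$. By (4.2), $[\kappa]_{\rho'}\le5/2+7\eta\Gamma\le3$. $\square$

The next lemma plays the role of Doob's upcrossing inequality. Either $z$ separates $A_k$ from $B_k$, which limits the charge, or a bound is violated, and then the charge produces a force.

**Lemma 4.5.** *For $-10\le k\le9$, one has $[c^k]_{\rho'}\le173$.*

*Proof.* Write $c=c^k$ and let $\chi$ be the corresponding potential. Put

$$t=\frac{2k+1}{10},\qquad\zeta=20(z-te),\qquad g=|\zeta-\chi|.$$

Since $|t|\le1.9$, we have $0\le g\le80e$. We claim that

$$Mg\le|M\zeta|+\kappa+\rho'-|c|. \tag{4.6}$$

We apply Lemma 2.1(ii) to $\zeta-\chi$, using $M(\zeta-\chi)=M\zeta-c+\kappa\chi$ and $|\chi|\le e$. There are three cases.

*Case 1: $j\notin A_k\cup B_k$.* Then $c_j=0$ and $(Mg)_j\le|M\zeta|_j+\kappa_j$.

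*Case 2: $j\in A_k$ and $\zeta_j\ge1$, or $j\in B_k$ and $\zeta_j\le-1$.* By Lemma 2.4, $\zeta_j-\chi_j$ and $c_j$ are both nonnegative or both nonpositive. Hence $(Mg)_j\le|M\zeta|_j+\kappa_j-|c_j|$.

*Case 3: $j\in A_k$ and $\zeta_j<1$, or $j\in B_k$ and $\zeta_j>-1$.* In the first alternative, $\alpha_j\ge t+1/10-\eta$ and $z_j<t+1/20$, so $\alpha_j-z_j>1/25$. In the second, likewise, $z_j-\beta_j>1/25$. By (4.3) and (4.4),

$$\rho'_j\ge2w'_j/25\ge2|c_j|.$$

Therefore

$$(Mg)_j\le|M\zeta|_j+\kappa_j+|c_j|\le|M\zeta|_j+\kappa_j+\rho'_j-|c_j|.$$

This proves (4.6). By (4.4), $|M\zeta|\le10\rho'+20\rho+40Me$. Substitution into (4.6) yields

$$|c|\le-Mg+40(\rho'+Me)+20\rho+\kappa.$$

Lemmas 2.3 and 4.4 now give $[c]_{\rho'}\le80+40+50+3=173$. $\square$

From (4.3) and Lemmas 4.4 and 4.5 we obtain

$$[w']_{\rho'}\le3+25\cdot20\cdot173+1<\Gamma. \tag{4.7}$$

Together with Lemma 4.3, this shows that $(\nu',w')$ is balanced.

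### 4.3. Value for $T$

The following lemma applies to any balanced pair.

**Lemma 4.6.** *Let $(\nu,w)$ be balanced, let $x$ solve $P(\nu,w)$, and let $\Phi(y)=M_w^{-1}(w\,\Pi_\nu(y)-q)$. Then $\Phi$ is nonexpansive in the maximum norm, and*

$$\|y-x\|\le5\nu\quad\Longrightarrow\quad\|\Phi^T(y)-x\|\le\eta\nu/2,$$

*where $\Phi^T$ denotes the $T$-fold composition.*

*Proof.* Nonexpansiveness follows from $M_w^{-1}\ge0$ and $M_w^{-1}w\le e$. Since $\Phi(x)=x$, all iterates stay within $5\nu$ of $x$.

Write $v=v_\nu(x)$, so that $0\le v\le e$. The coordinate $x_j$ lies at distance $\nu v_j$ from the interval onto which it is projected. Hence, if $\|y-x\|\le5\nu$,

$$|\Pi_\nu(y)-\Pi_\nu(x)|\le\big(|y-x|-\nu v\big)_+\le(e-v/5)\,|y-x|.$$

With $h=w-\rho/5$, which satisfies $0\le h\le w$, it follows that

$$|\Phi(y)-x|\le M_w^{-1}\big(h\,|y-x|\big). \tag{4.8}$$

Let $f=M_\rho^{-1}w+5\Gamma e$. By (3.2), $5\Gamma e\le f\le6\Gamma e$, and

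$$Mf=w-\rho\,M_\rho^{-1}w+5\Gamma Me\ge w-\Gamma\rho\ge w-\rho f/5.$$

Consequently,

$$M_wf\ge w+hf\ge\Big(1+\frac1{6\Gamma}\Big)hf.$$

Thus $M_w^{-1}(hf)\le\vartheta f$ with $\vartheta=6\Gamma/(6\Gamma+1)$. Initially $|y-x|\le(\nu/\Gamma)f$. By (4.8), each step multiplies this bound by $\vartheta$. After $T$ steps the error is at most

$$6\nu\exp\Big(-\frac{T}{6\Gamma+1}\Big)\le6\nu\exp(-33)<\frac{\eta\nu}2.\qquad\square$$

### 4.4. Complexity Analysis

Before the correction steps, (4.1) and Lemma 4.1 give

$$\|\hat x-x'\|\le(2+\eta)\nu\le5\nu'.$$

Lemma 4.6, applied to the balanced pair $(\nu',w')$, shows that the correction steps restore (4.1). Since $\Phi$ is nonexpansive, this remains true if each of them is computed with an error of at most $\eta\nu'/(2T)$.

On termination, Lemma 3.1 gives $\|\hat x-x^*\|\le(3+\eta)\nu\le\varepsilon$. The final projection does not increase the error. We have proved the main result.

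**Theorem 4.7.** *Let $M$ be a nonsingular M-matrix with $Me\ge0$. Let $R\ge\varepsilon>0$, where $R$ bounds the distance from $-M^{-1}q$ to $[l,u]$ in the maximum norm. After*

$$\Big\lceil\log_2\frac{4R}{\varepsilon}\Big\rceil$$

*main iterations, the algorithm returns a point of $[l,u]$ within distance $\varepsilon$ of the solution of (1.2). Each main iteration solves at most $T+20$ Newton systems, with at most $21$ different matrices. The total number of Newton systems is therefore $O(\log(2R/\varepsilon))$, with an absolute constant.*

The distance from the starting point to the box is at most its distance to $x^*$. So $O(\log(1/\varepsilon))$ systems reduce the initial error by any factor $\varepsilon\le1/2$.

The comparison matrix $\langle M\rangle$ of a square matrix $M$ has diagonal entries $|M_{ii}|$ and off-diagonal entries $-|M_{ij}|$. We call $M$ an *$H_+$-matrix* if its diagonal is positive and $\langle M\rangle$ is a nonsingular M-matrix. In that case, write $M=M_0+P$, where $P$ consists of the positive off-diagonal entries. Following Gremban [11], put

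$$\widetilde M=\begin{bmatrix}M_0&-P\\-P&M_0\end{bmatrix}.$$

**Corollary 4.8.** *Let $M$ be an $H_+$-matrix and let $d>0$ satisfy $\langle M\rangle d\ge0$, for instance $d=\langle M\rangle^{-1}e$. Then the bounds of Theorem 4.7 hold with distances measured in the norm $\max_i|x_i|/d_i$. The systems solved are Newton systems for $M$ if $M$ is an M-matrix, and for $\widetilde M$ otherwise.*

*Proof.* Suppose first that $M$ is an M-matrix, and let $D=\operatorname{diag}(d)$. In the variable $D^{-1}x$, problem (1.2) has the data $DMD$, $Dq$, $D^{-1}l$ and $D^{-1}u$. The matrix $DMD$ is dominant, and its Newton systems are rescaled Newton systems for $M$.

In general, $\widetilde M(a,a)=(\langle M\rangle a,\langle M\rangle a)$ for every vector $a$. So $\widetilde M$ is a nonsingular M-matrix and $\widetilde M(d,d)\ge0$. Consider (1.2) with the matrix $\widetilde M$, the vector $(q,-q)$ and the box $[l,u]\times[-u,-l]$.

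This problem is invariant under $(a,b)\mapsto(-b,-a)$, so its unique solution has the form $(x,-x)$. Since $\widetilde M(x,-x)=(Mx,-Mx)$, such a vector solves it exactly when $x$ solves the original problem. The starting point is $(-M^{-1}q,M^{-1}q)$, so $R$ is unchanged. Now apply the first case. $\square$

## 5. Extensions and Optimality

### 5.1. Running Time

We use two known results. Let $N$ be a nonsingular M-matrix of order $n$ with $\operatorname{nnz}(N)$ nonzero entries, and let $K$ be a known bound on $\|N\|$ and $\|N^{-1}\|$.

- A system with matrix $N$ can be solved to relative error $\xi$, with high probability, in $\operatorname{nnz}(N)\operatorname{polylog}(nK/\xi)$ arithmetic operations [1].
- If $N$ is symmetric and diagonally dominant, this can be done with the same work and parallel depth $\operatorname{polylog}(nK/\xi)$ [16].

**Theorem 5.1.** *Let $M$ be an $H_+$-matrix with $\|M\|\le1$ and $\|\langle M\rangle^{-1}\|\le C$, where $C$ is given. Suppose that $\|q\|\le1$, that $[l,u]$ meets $[-1,1]^n$, and that $0<\varepsilon\le1/2$. Then a randomized algorithm finds $x\in[l,u]$ with $\|x-x^*\|\le\varepsilon$ in an expected number of*

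$$\operatorname{nnz}(M)\operatorname{polylog}(nC/\varepsilon)$$

*arithmetic operations. If $M$ is symmetric, it has expected parallel depth $\operatorname{polylog}(nC/\varepsilon)$.*

*Proof.* Passing to $\widetilde M$ preserves symmetry and the norm bounds and doubles the number of nonzero entries. So we may assume that $M$ is an M-matrix.

One approximate solve gives $d$ with $\|Md-e\|\le1/2$. Then $e/2\le d\le3Ce/2$. After the scaling in Corollary 4.8 we have $Me\ge e/4$. Moreover, $\|M\|$, $\|q\|$, $R$ and the reciprocal of the required accuracy are bounded by a polynomial in $C/\varepsilon$. There are $O(\log(C/\varepsilon))$ main iterations.

By (4.2), $\kappa\le2w$. By Lemma 2.4, $|c^k|\le\|M\|e+\kappa$. So (4.3) gives

$$\|w'\|\le1002\|w\|+501\|M\|.$$

Hence all weights, matrices and right-hand sides are polynomially bounded in $C/\varepsilon$. Every matrix that occurs has row sums at least $1/4$, so its inverse has norm at most $4$.

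An inverse polynomial solver accuracy therefore suffices to compute the starting point within $\eta R$, each correction step within $\eta\nu'/(2T)$, and $\bar w$ within $1/8$. Adding $e/8$ to the computed $\bar w$ gives a vector that satisfies (4.3). Thus the analysis of Section 4 applies.

The accuracy of each solve can be certified from its residual, and a failed solve is repeated. The stated bounds follow from [1] and [16]. $\square$

For example, let $M=I-\gamma P$ with $P$ stochastic and $0<\gamma<1$. Then (1.2) is the Bellman equation of a discounted Dynkin game, and of an optimal stopping problem if there are no upper bounds. For rewards bounded by one, Theorem 5.1, applied to $M/2$ and $q/2$, computes the value function in expected time $\operatorname{nnz}(P)\operatorname{polylog}\big(n/((1-\gamma)\varepsilon)\big)$. The chain need not be reversible.

### 5.2. Symmetric Cones Coupled by an M-Matrix

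We first pass from boxes to arbitrary monotone scalar terms. The argument is a simultaneous bisection, in the spirit of proximity scaling [12].

**Theorem 5.2.** *Let $L$ be a dominant M-matrix and let each $\varphi_i:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Let $y^*$ solve $Ly+\varphi(y)=0$, and let $R\ge\|y^*\|$ be given. Put*

$$\bar\varphi_i=\max\{|\varphi_i(R)|,|\varphi_i(-R)|\},\qquad S=R+\|L^{-1}\bar\varphi\|.$$

*For $0<\varepsilon\le R/2$, a point within distance $\varepsilon$ of $y^*$ can be found with $O(\log(R/\varepsilon))$ evaluations of $\varphi$ and $O(\log(R/\varepsilon)\log(S/\varepsilon))$ Newton systems for $L$.*

*Proof.* Suppose that $\|a\|\le R$ and $\|a-y^*\|\le\delta$. Initially we take $a=0$ and $\delta=R$. Let $z$ solve (1.2) with the matrix $L$, the vector $\varphi(a)$ and the box $[a-\delta e,a]$. Put $s=Lz+\varphi(a)$, so that

$$L(z-y^*)=s-\varphi(a)+\varphi(y^*).$$

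If $z_j>y_j^*$, then $z_j>a_j-\delta$ and $a_j>y_j^*$. Hence $s_j\le0$ and $(L(z-y^*))_j\le0$.

If $z_j<y_j^*-\delta$, then $z_j<a_j$ and $a_j<y_j^*$. Hence $s_j\ge0$ and $(L(y^*-\delta e-z))_j\le0$.

Two applications of Lemma 2.1(iii) give

$$y^*-\delta e\le z\le y^*.$$

The point $-L^{-1}\varphi(a)$ is within distance $S$ of the box. By Theorem 4.7, $O(\log(2S/\delta))$ systems yield $\hat z$ with $\|\hat z-z\|\le\delta/4$. The projection of $\hat z+\delta e/2$ onto $[-Re,Re]$ is then within $3\delta/4$ of $y^*$. We take it as the new $a$ and repeat until $\delta\le\varepsilon$. $\square$

Now let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m$ be a product of arbitrary symmetric cones. Consider the MSLCP in $x_i,s_i\in\mathcal K_i$ and $y\in\mathbb R^m$ given by

$$\begin{aligned}
s_i&=Q_ix_i+y_ib_i+q_i,\qquad x_i\circ s_i=0,\\
0&=\langle a_i,x_i\rangle+\gamma_iy_i+p_i+(Ly)_i,
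\end{aligned}\qquad i=1,\dots,m. \tag{5.1}$$

We assume that $L$ is a dominant M-matrix, that each $Q_i$ is positive definite, and that each operator

$$\begin{bmatrix}Q_i&b_i\\a_i^T&\gamma_i\end{bmatrix}$$

is positive semidefinite. Symmetry is not required. For fixed $y_i=t$, the first line of (5.1) is a strongly monotone LCP over $\mathcal K_i$, which we call the $i$th *block problem*. It has a unique solution $x_i(t)$, which is Lipschitz in $t$. Put

$$\varphi_i(t)=\langle a_i,x_i(t)\rangle+\gamma_it+p_i.$$

**Corollary 5.3.** *Under these assumptions, (5.1) has a unique solution $(x^*,s^*,y^*)$. Let $R$, $S$ and $\varepsilon$ be as in Theorem 5.2. A triple that satisfies the cone constraints and the first line of (5.1), with $\|y-y^*\|\le\varepsilon$, can be found with $O(\log(R/\varepsilon))$ rounds of independent, exactly solved block problems and $O(\log(R/\varepsilon)\log(S/\varepsilon))$ Newton systems for $L$. The constants do not depend on the number, the ranks or the dimensions of the cones.*

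*Proof.* Let $\Delta$ denote differences between two values of $t$. Positive semidefiniteness gives

$$\langle\Delta x_i,\Delta s_i\rangle+\Delta t\,\Delta\varphi_i\ge0.$$

Complementarity and self-duality give $\langle\Delta x_i,\Delta s_i\rangle\le0$. So $\varphi_i$ is nondecreasing, and it is continuous. Problem (5.1) is equivalent to $Ly+\varphi(y)=0$, and Lemma 2.2 and Theorem 5.2 apply. $\square$

### 5.3. Lower Bound

Suppose that an algorithm knows $q$, $l$ and $u$, and learns about $M$ only by queries. A *query* consists of an index set $F$, weights $w\ge0$ and a vector $b$. The answer is the pair $(z,Mz)$, where

$$z_i=b_i\ \ (i\in F),\qquad(M_wz)_i=b_i\ \ (i\notin F).$$

This covers Newton systems and products with $M$, and the algorithm of Figure 1 is of this type. The next result shows that no such deterministic algorithm has a dimension-free bound of smaller order. The proof uses a resisting oracle in the sense of [15].

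**Theorem 5.4.** *Let $N\ge1$, $n=2(N+2)^2$ and $[l,u]=\mathbb R^n_+$. There is a vector $q$ with the following property. For every deterministic algorithm that makes at most $N$ queries, there is a dominant M-matrix $M$ such that $-M^{-1}q$ is within distance $1$ of $\mathbb R^n_+$ and the output has error at least $16^{-N}/4$.*

*Proof.* Let $p=2N+4$, and split vectors into blocks $z^0,\dots,z^{N+1}\in\mathbb R^p$. Let $M=I-P$, where

$$(Pz)^0=0,\qquad(Pz)^{j+1}=\frac1{2p}\big(ee^T+\xi_{j+1}\zeta_j^T\big)z^j\quad(0\le j\le N).$$

Here $\zeta_0=e$, and the other vectors $\xi_j,\zeta_j\in[-1,1]^p$ are chosen below. The matrix $P$ is nonnegative and nilpotent, with row sums at most one. So $M$ is a dominant M-matrix. Put

$$q^0=-e,\qquad q^{j+1}=\tfrac12\,16^{-j}e.$$

The entries of $-M^{-1}q$ are at least $-\frac12\sum_{j\ge0}16^{-j}>-1$.

We may assume that exactly $N$ queries are made. We choose $\xi_t$ and $\zeta_t$ when the $t$th query arrives, so that

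(a) $\zeta_t$ is orthogonal to the block $z^t$ of each of the first $t$ answers;

(b) $\zeta_t^T(\xi_t)_+=e^T(\xi_t)_+=p/8$.

The system of the $t$th query is block triangular. Its blocks $z^0,\dots,z^{t-1}$ are determined by the earlier choices. Moreover, $z^t=a+h\,\xi_t$ with vectors $a,h$ that do not depend on $\xi_t$.

Let $Z$ be spanned by $a$ and the $t$th blocks of the earlier answers, so that $\dim Z\le N$. Take a vertex $\zeta_t$ of $[-1,1]^p\cap Z^\perp$. At least $p-N$ of its entries are $\pm1$. After a change of sign if necessary, the set $J$ of entries equal to $1$ has $|J|\ge(N+4)/2$.

Next take a vertex of $\{\xi\in[-1,1]^J:\sum_{i\in J}h_i\xi_i=0\}$ and extend it by zeros. At least $|J|-1$ of its entries are $\pm1$. After a change of sign if necessary, its positive part has sum at least $(|J|-1)/2\ge p/8$. Scale it down so that this sum equals $p/8$, and call the result $\xi_t$. Then (a) and (b) hold.

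We compute the remaining blocks of the answer with the terms $\xi_{j+1}\zeta_j^Tz^j$, $j\ge t$, set to zero. By (a), these terms do vanish for the final matrix. Hence all $N$ answers are correct for every choice of $\xi_{N+1}$.

The solution of the LCP satisfies $x=(Px-q)_+$, so $x^0=e$. By (b) and induction, for $0\le j\le N$,

$$e^Tx^j=\zeta_j^Tx^j=16^{-j}p,\qquad x^{j+1}=\tfrac12\,16^{-j}(\xi_{j+1})_+.$$

The choices $\xi_{N+1}=e$ and $\xi_{N+1}=-e$ thus give solutions at distance $16^{-N}/2$ from each other. The algorithm returns the same point for both, so its error is at least $16^{-N}/4$ for one of them. $\square$

## 6. Concluding Remarks

Mixed LCPs over a box with an $H_+$-matrix can be solved with a constant number of Newton systems per bit of accuracy, whatever the number of constrained variables. For deterministic algorithms in the query model of Section 5.3, no dimension-free bound has smaller order. We have not optimized the constants, and the value of $T$ is far too large for practical use.

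The proof rests on the maximum principle, and hence on the lattice order of the orthant. Corollary 5.3 reaches other symmetric cones only when each block interacts with the rest through one scalar. It remains open whether a polylogarithmic bound holds for all block diagonally dominant operators on products of symmetric cones of bounded dimension.

## References

1. A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, *Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications*, Proc. 30th ACM-SIAM Symposium on Discrete Algorithms, 2019.
2. Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917-933.
3. A. Bensoussan and J.-L. Lions, *Applications of Variational Inequalities in Stochastic Control*, North-Holland, Amsterdam, 1982.
4. A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.
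5. O. Bokanowski, S. Maroso, and H. Zidani, *Some convergence results for Howard's algorithm*, SIAM J. Numer. Anal., 47 (2009), pp. 3001-3026.
6. R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263-268.
7. L. Chen, R. Peng, and D. Wang, *2-norm flow diffusion in near-linear time*, Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021.
8. D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 45-93.
9. L. Faybusovich, *Euclidean Jordan algebras and interior-point algorithms*, Positivity, 1 (1997), pp. 331-357.
10. C. Gräser and R. Kornhuber, *Multigrid methods for obstacle problems*, J. Comput. Math., 27 (2009), pp. 1-44.
11. K.D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, Ph.D. thesis, Carnegie Mellon University, 1996.
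12. D.S. Hochbaum and J.G. Shanthikumar, *Convex separable optimization is not much harder than linear optimization*, J. ACM, 37 (1990), pp. 843-862.
13. H. Ma, L.A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.
14. A. Nakhaei Amroudi, A.R. Shojaeifard, and M. Pirhaji, *A full-NT step infeasible interior-point algorithm for mixed symmetric cone LCPs*, Sahand Commun. Math. Anal., 14 (2019), pp. 127-146.
15. A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
16. R. Peng and D.A. Spielman, *An efficient parallel solver for SDD linear systems*, Proc. 46th ACM Symposium on Theory of Computing, 2014.
17. A. Vladu, *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, Proc. 57th ACM Symposium on Theory of Computing, 2025.
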